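# The Price of Unknown Sampling Probabilities in Biased SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) is biased when the $n$ terms of a finite sum are sampled with unequal probabilities that the optimizer does not know. Demidovich et al. (2023) use this setting to motivate their Biased ABC assumption, and state that it leaves no error floor. A floor is in fact present. We determine how far it can be lowered in less than one pass over the data, and at what cost, for smooth nonconvex problems and arbitrary algorithms.

We find explicit accuracies $\varepsilon_1>\varepsilon_2>\cdots$ such that any accuracy below $\varepsilon_{k-1}$ requires $\Omega(n^{1-1/k})$ samples. These thresholds are exact. We then show that this price is paid only once: a run of $D$ descent steps adds about $\sqrt{nD}$ samples, whatever $k$ is. A second lower bound shows that this term is also necessary. Once the accuracy is a factor of order $\sqrt{\log n}$ below $\varepsilon_1$, our bounds match up to logarithms in $n$, the smoothness, the initial gap, the heterogeneity and the accuracy.

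## 1 Introduction

Analyses of SGD with biased estimators usually take the bias as given and prove convergence to a neighborhood whose size depends on it (Ajalloeian and Stich, 2020; Demidovich et al., 2023). When the bias has a specific cause, a better algorithm may be able to shrink this neighborhood. We study that possibility for

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where each $f_i$ is differentiable and the starting point is $x^0=0$.

**Assumption 1.** The function $f$ is $L$-smooth and $f(x^0)-\inf f\le\Delta$.

**Assumption 2.** For all $x$,

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2,\qquad \max_i\|\nabla f_i(x)-\nabla f(x)\|\le K\sigma .$$

The goal is a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

## 2 The source of bias

We use the independent sampling of Demidovich et al. (2023, Definition 1), with a constant expected batch size.

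**Assumption 3.** In each round the algorithm chooses a point $x$. Every index $i$ then enters a set $S$ independently with probability $p_i=\pi_i/n$, and the algorithm receives $(i,\nabla f_i(x))$ for $i\in S$. The numbers $\pi_i\in[1,\rho]$ are fixed and unknown. The bound $\rho$ is known, and $1<\rho\le K^2$.

Let $T^*$ be the least number of rounds in which some randomized algorithm reaches the goal on all instances satisfying Assumptions 1–3, in all dimensions. Put

$$D=L\Delta/\varepsilon^2,\qquad H=\sigma^2/\varepsilon^2 .$$

With known probabilities, SGD needs $O(D+DH)$ rounds (Ghadimi and Lan, 2013). We study the regime $D\ge2$, $DH\le n$, in which one pass would then suffice.

The first inequality of Biased ABC is

$$\langle\nabla f(x),\mathbb E g(x)\rangle\ge b\|\nabla f(x)\|^2-c, \tag{1}$$

and $c/b$ is the floor for the squared gradient norm. Claim 2 of Demidovich et al. (2023, May 2023 version) states that the average of the sampled gradients satisfies (1) with $c=0$. This does not hold.

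**Claim 1.** Let $f_1=\frac12(x-1)^2$, $f_2=\frac12(x+1)^2$, $p_1=1$ and $p_2=\frac12$. The average of the sampled gradients violates (1) with $c=0$ for every $b\geq0$.

Indeed, $f'(x)=x$ and $\mathbb Eg(x)=x-\frac12$, so their product is negative on $(0,\frac12)$. The underlying inconsistency is well known in federated learning (Wang and Ji, 2024). Our question is what should replace $c=0$.

## 3 Contributions

Define $\theta>0$ by $\cosh\theta=\frac{\rho+1}{\rho-1}$, and let

$$\eta_j=\frac1{\cosh j\theta},\qquad \varepsilon_j=\frac{\sigma}{\sinh j\theta},\qquad H_j=\frac{\varepsilon_j^2}{\varepsilon^2}.$$

- **Exact thresholds.** The exponent of $n$ in $T^*$ jumps exactly at the accuracies $\varepsilon_k$. In particular, the floor $\varepsilon_1$ of the plain sum of sampled gradients cannot be improved by a constant factor in $o(\sqrt n)$ rounds.

- **An algorithm that pays for debiasing once.** Accuracy near $\varepsilon_k$ requires indices that have been sampled $k$ times. We use these rare indices at a few points only. There we learn weights that can be applied along the rest of the trajectory using indices sampled twice.

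- **A matching lower bound.** The cost of carrying this information along the trajectory is unavoidable. It produces a term $\sigma^2\sqrt{nL\Delta}/\varepsilon^3$ that is absent when the probabilities are known.

## 4 Existing approaches

**Optimization.** MIFA (Gu et al., 2021) stores a gradient for every index, so it needs a full pass. FedAU (Wang and Ji, 2024) estimates each $1/p_i$ from truncated waiting times. Under Assumption 3 its guarantee reaches accuracy $\varepsilon$ only after at least order $nH$ rounds. Shyam and Bullins (2026) study the limits of general biased derivative oracles, whereas we exploit the sampling structure.

**Estimation.** The closest work is by Eden et al. (2023). They estimate the mean of $n$ bits from samples whose law is pointwise $\gamma$-close to uniform. Using $k$-fold collisions, they obtain error $O(\gamma^k)$ from $O_{k,\gamma}(n^{1-1/k})$ samples. They also show that error $c_k\gamma^k$, for some constant $c_k$, requires $\Omega(n^{1-1/(k+1)})$ samples. The exponents $1-1/k$ are thus their discovery.

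Our collision weights and Theorem 3 sharpen their approach with the duality between Chebyshev approximation and moment matching, as used by Wu and Yang (2019). The main new results concern the dependence on $D$.

| Result | Problem | Rounds |
|---|---|---|
| Wang and Ji (2024) | optimization | $n$ |
| Eden et al. (2023) | one scalar mean | $n^{1-1/k}$ |
| One such estimate per step | optimization | $D\,n^{1-1/k}$ |
| Theorem 2 | optimization | $n^{1-1/k}+\sqrt{nD}$ |
| Theorems 3 and 4 | lower bound | $n^{1-1/k}+\sqrt{nD}$ |

*Table 1. Complexities in the setting of Theorem 1(ii), with logarithmic factors omitted.*

## 5 New approach: learning the weights from gradients

### 5.1 Brief history

Adjusting weights until weighted sums agree with trusted totals is called calibration in survey sampling (Deville and Särndal, 1992). We calibrate with the Widrow–Hoff rule and its standard potential argument (Cesa-Bianchi et al., 1996). Answering many queries with a few expensive updates is also the idea behind private multiplicative weights (Hardt and Rothblum, 2010).

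Here most indices are never seen, so the weight vector cannot be formed. We maintain sparse random vectors whose expectation follows the calibration rule.

### 5.2 Collision weights

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and put

$$u_j(\pi)=1-\eta_j\,\mathsf T_j\!\left(\frac{\rho+1-2\pi}{\rho-1}\right)=\pi\sum_{l=0}^{j-1}\gamma_{jl}\,\pi^l .$$

The second form exists because $u_j(0)=0$. On $[1,\rho]$ we have $|u_j-1|\le\eta_j$.

If an index appears $N$ times in $m$ rounds, its weight of order $j$ is

$$W_j(N)=\sum_{l<j}\gamma_{jl}\,n^l\,\frac{(N)_l}{(m)_l},$$

where $(\cdot)_l$ is the falling factorial. Since $\mathbb E(N)_l=(m)_lp_i^l$, we have $\pi_i\,\mathbb EW_j=u_j(\pi_i)$.

**Claim 2.** An estimator with mean $\frac1n\sum_iu_k(\pi_i)\nabla f_i$ satisfies (1) with $b=(1-\eta_k^2)/2$ and $c=\eta_k^2\sigma^2/2$. Hence $c/b=\varepsilon_k^2$.

This follows from $2\langle\nabla f,\mathbb Eg\rangle\ge\|\nabla f\|^2-\|\mathbb Eg-\nabla f\|^2$ and $\|\mathbb Eg-\nabla f\|^2\le\eta_k^2(\sigma^2+\|\nabla f\|^2)$. The case $k=1$ is a multiple of the plain sum of sampled gradients.

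### 5.3 The algorithm

Each index $i$ has $J$ *records* $(a_{ih},\tilde a_{ih},w_{ih})$, $h\le J$. The entries are a coarse weight, a fine weight and a learned weight. The algorithm uses three operations.

- **Center at $x$.** Spend one round at $x$. If $S$ is empty, set $z=0$ and $\bar g=0$. Otherwise set $z=1$, and let $\bar g$ be the gradient of the smallest sampled index if its norm exceeds $3K\sigma$, and $0$ if not. Call $(x,z,\bar g)$ a *view*, and write $v_i=z(\nabla f_i(x)-\bar g)$.

- **Read$(\omega;B)$ at a view.** Spend $B$ rounds at $x$. Whenever $i$ is sampled, evaluate the expression $\omega$ on its first unused record, and mark that record used. Return the sum of all the resulting terms $\omega v_i$, divided by $B$.

- **Write$(r)$ at a view.** For each $h\le J$, spend $\ell$ rounds at $x$. Whenever $i$ is sampled in these rounds, subtract $\alpha\frac n\ell\langle v_i,r\rangle$ from $w_{ih}$.

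> **Algorithm 1: Calibrated SGD** (orders $j\le k$; parameters in Appendix A)
>
> 1. For each $h\le J$, spend $m$ rounds and count the appearances $N_{ih}$ of each index. Set $a_{ih}=W_j(N_{ih})$, $\tilde a_{ih}=W_k(N_{ih})$ and $w_{ih}=0$.
> 2. For stages $s=1,\dots,\Lambda$:
>    - Repeat $I/\Lambda$ times: center at $x^t$, set $g^t=\bar g+\mathrm{Read}(a+w;B_1)$, and put $x^{t+1}=x^t-g^t/L$.
>    - Choose one view of this stage uniformly at random. At that view, compute $r^s=\mathrm{Read}(a+w-\tilde a;B_2)$ and call $\mathrm{Write}(r^s)$.
> 3. Output a uniformly random point among $x^0,\dots,x^{I-1}$. If an index ever runs out of records, stop and output $x^0$.

## 6 Complexity under unknown sampling probabilities

Fix $\beta\in(0,1]$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $K$ and $\beta$. The constants $C_0,C_1$ and the number $n$ are sufficiently large in terms of $K$ and $\beta$. Recall that $D\ge2$ and $DH\le n$. We say that $\varepsilon$ has *order* $k\ge2$ if

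$$(1+\beta)\,\varepsilon_k\le\varepsilon\le\varepsilon_{k-1}/(1+\beta).$$

### 6.1 Main result

**Theorem 1.** Let $\varepsilon$ have order $k$, and let $n\to\infty$.

**(i)** If $\rho$ and $\sigma/\varepsilon$ are fixed and $D=O(n^{1-2/k})$, then $T^*=\Theta(n^{1-1/k})$.

**(ii)** If $H_1\ge C_0\log n$ and $H\le(\log n)^{O(1)}$, then

$$T^*=\widetilde\Theta\big(n^{1-1/k}+\sqrt{nD}\big).$$

**(iii)** If $\rho$ is fixed and $H_1\ge C_0\log n$, then $\Omega(n\Phi/\log n)\le T^*\le O(n\Phi\log^3n)$, where

$$\Phi=n^{-1/k}+\min_{1\le j\le k}\left\{\Big(\frac{DH}n\Big)^{1/j}+H_j\sqrt{\frac Dn}\right\}.$$

If also $DH^4\le n$, this reads

$$T^*=\widetilde\Theta\left(n^{1-1/k}+\frac{\sigma^2\sqrt{nL\Delta}}{\varepsilon^3}\right).$$

For example, take $k=4$ and $D=\sqrt n$ in part (i). The whole nonconvex problem costs $\Theta(n^{3/4})$ rounds, the same order as a one-dimensional quadratic. Part (ii) covers every fixed $k$, for instance with $\rho=1+1/\log n$ and $\varepsilon=2\varepsilon_k$.

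Theorem 1 follows from the next three results.

### 6.2 Upper bound

**Theorem 2.** Let $\varepsilon$ have order $k$, let $1\le j\le k$, and set

$$\tau=C_1k\left[\Big(\frac{H^3}n\Big)^{1/k}+\Big(\frac{DH}n\Big)^{1/j}+(1+H_j)\sqrt{\frac Dn}\,\right].$$

If $\tau\le1$, Algorithm 1 gives $T^*\lesssim n\tau\,\frac{\log n}{\log(2/\tau)}$. In all cases, $T^*\lesssim n\log^2n$.

### 6.3 Lower bounds

**Theorem 3.** Let $k\ge2$, $\eta_{k-1}\ge n^{-1/4}$ and $\varepsilon\le\varepsilon_{k-1}/(1+\beta)$. Then $T^*\gtrsim n^{1-1/k}$. This holds even for one-dimensional quadratics $f_i$ with common curvature $L$.

**Theorem 4.** Let $j\ge2$, $H_{j-1}\ge C_0\log n$, $H\le\sqrt n$ and $D\ge C_0$. Then

$$T^*\gtrsim n\min\left\{\Big(\frac{DH_{j-1}}n\Big)^{1/j},\;H_{j-1}\sqrt{\frac{D}{n\log n}}\right\}.$$

The two terms correspond to the two ways of finding a hidden descent direction. An algorithm can use indices seen $j$ times, or it can correlate the gradients of one index at two different points.

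**What remains open.** We do not know whether the term $\sqrt{nD}$ is necessary when $\varepsilon_1/\varepsilon$ stays bounded and $D\gg n^{1-2/k}$. We also do not treat accuracies within the margin $\beta$ of a threshold. Finally, only $f$ is required to be $L$-smooth, and the components in Theorem 4 have larger smoothness constants.

## A Proof of Theorem 2

Since $\rho\le K^2$, we have $\theta\gtrsim1$. Hence $H\gtrsim1$, $H_j\lesssim H$, $D\lesssim n$ and $k\lesssim\log n$.

Suppose first that $\tau\le1$. Set

$$G=5K\sigma,\qquad \bar\varepsilon=\frac{\beta\varepsilon}{12\rho},\qquad \alpha=\frac1{\rho^2G^2},\qquad m=\lceil\tau n\rceil,\qquad V_j=4^j\Big(\frac{e^2\rho^2j}\tau\Big)^{j-1},$$

$$\Lambda=\Big\lceil\frac{4\eta_j^2}{\alpha\bar\varepsilon^2}\Big\rceil,\qquad \ell=\Big\lceil\frac m\Lambda\Big\rceil,\qquad I=\Lambda\Big\lceil\frac{L\Delta}{\Lambda\bar\varepsilon^2}\Big\rceil,\qquad J=\Big\lceil2e\rho+\frac{3\log n}{\log(2/\tau)}\Big\rceil,$$

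$$B_1=\Big\lceil3\rho\Big(\frac{G^2V_j}{\bar\varepsilon^2}+\frac{6\Lambda^2}\tau\Big)\Big\rceil,\qquad B_2=\Big\lceil3\rho\Big(\frac{2G^2V_k}{\bar\varepsilon^2}+\frac{6\Lambda^2}\tau\Big)\Big\rceil .$$

Note that $k\le m\le n$ and $\Lambda\lesssim1+H_j\lesssim H$. In A.1–A.4 we analyze an ideal run with so many records that no index runs out.

### A.1 Weights and views

The polynomial $1-u_j$ equals $1$ at zero and has all its roots in $[1,\rho]$. Therefore $\sum_l|\gamma_{jl}|\le2^j$.

For $N\sim\mathrm{Bin}(m,p_i)$ and $\lambda=mp_i\le\rho m/n$,

$$\mathbb E\,[(N)_l^2]=\sum_{h=0}^l\binom lh^2h!\;\mathbb E(N)_{2l-h}\le\lambda^l(l+\lambda)^l .$$

Also $(m)_l\ge(m/e)^l$, and $l+\lambda\le\rho j$ for $l<j$. So $n^l(N)_l/(m)_l$ has second moment at most $(e^2\rho^2j/\tau)^l$. Minkowski's inequality gives

$$\mathbb Ea_{ih}^2\le V_j\le V_k,\qquad \mathbb E\tilde a_{ih}^2\le V_k. \tag{2}$$

For a view and a vector $y\in\mathbb R^n$, write $\mathcal Vy=\frac1n\sum_iy_iv_i$. Every view satisfies

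$$\|v_i\|\le G,\qquad \frac1n\sum_i\|v_i\|^2\le z\big(\sigma^2+\|\nabla f(x)\|^2\big),\qquad \bar g+\mathcal V\mathbf 1=z\nabla f(x). \tag{3}$$

This is trivial if $z=0$. If $z=1$ and $\bar g=0$, one gradient has norm at most $3K\sigma$, so all have norm at most $5K\sigma$. The second bound is then Assumption 2. If $\bar g\ne0$, then $\|v_i\|\le2K\sigma\le\|\nabla f(x)\|$.

### A.2 Unused records are independent of the trajectory

Let $X_{ih}$ collect the indicators of $i\in S$ in the $h$-th block of step 1 and in the $h$-th block of every Write. These families are mutually independent. They are also independent of the centering sets, the reading sets and the algorithm's coins.

Let $\mathcal F$ be generated by the centering sets, reading sets and coins so far, together with the families $X_{ih}$ of used records. The reading sets alone determine which records are used. Hence, given $\mathcal F$, the unused families keep their product law. All past views and residuals are $\mathcal F$-measurable.

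In stage $s$, an unused record has

$$w_{ih}=-\alpha\frac n\ell\sum_{s'<s}N_{ihs'}\langle v_i^{s'},r^{s'}\rangle .$$

Here $v_i^{s'}$ belongs to the view chosen in stage $s'$, and the $N_{ihs'}$ are conditionally independent $\mathrm{Bin}(\ell,p_i)$ variables. Thus $\bar w_i^s:=\pi_i\,\mathbb E[w_{ih}\mid\mathcal F]$ satisfies

$$\bar w^1_i=0,\qquad \bar w_i^{s+1}=\bar w_i^s-\alpha\pi_i^2\langle v_i^s,r^s\rangle . \tag{4}$$

Let $Q_s=\sum_{s'<s}\|r^{s'}\|^2$. Adding the squared mean and the variance gives

$$G^2\,\mathbb E[w_{ih}^2\mid\mathcal F]\le\Big(\Lambda+\frac n\ell\Big)Q_s\le\frac{2\Lambda}\tau Q_s. \tag{5}$$

In one round of a Read, the terms of different indices are conditionally independent. Their sum has conditional mean $\frac1n\sum_i\pi_i\mathbb E[\omega_i\mid\mathcal F]v_i$, which is the same in every round of that Read. The errors of different rounds are therefore martingale differences. Since $\sum_ip_i\le\rho$, the conditional variance of a Read is at most

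$$\frac{\rho G^2}B\max_i\mathbb E[\omega_i^2\mid\mathcal F]. \tag{6}$$

### A.3 Key lemma

Regard $u_j$ as the vector $(u_j(\pi_i))_i$, and let $w^*=u_k-u_j$. The *calibration error* of a view in stage $s$ is $\mathcal V(\bar w^s-w^*)$. Denote it by $e_t$ at iteration $t$, and by $e^s$ at the view chosen in stage $s$.

By A.2, the residual $r^s$ has conditional mean $e^s$. By (3),

$$g^t=z_t\nabla f(x^t)+\mathcal V_t(u_k-\mathbf 1)+e_t+\zeta_t, \tag{7}$$

where $\zeta_t$ has conditional mean zero.

**Lemma 1.** We have $\frac1I\sum_t\mathbb E\|e_t\|^2\le2\bar\varepsilon^2$, and $\mathbb E\|\zeta_t\|^2\le\bar\varepsilon^2$ for all $t$.

**Proof.** Let $P_s=\frac1n\sum_i(\bar w_i^s-w_i^*)^2/\pi_i^2$. Then $P_1\le4\eta_j^2\le\alpha\Lambda\bar\varepsilon^2$. By (3) and (4),

$$P_{s+1}\le P_s-2\alpha\langle e^s,r^s\rangle+\alpha\|r^s\|^2=P_s-\alpha\|e^s\|^2+\alpha\|r^s-e^s\|^2. \tag{8}$$

We show by induction that $\mathbb E\|r^s-e^s\|^2\le\bar\varepsilon^2$. Suppose this holds before stage $s$. Summing (8) gives $\sum_{s'<s}\mathbb E\|e^{s'}\|^2\le2\Lambda\bar\varepsilon^2$, and hence $\mathbb EQ_s\le3\Lambda\bar\varepsilon^2$. By (2), (5) and (6),

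$$\mathbb E\|r^s-e^s\|^2\le\frac{3\rho}{B_2}\Big(2G^2V_k+\frac{6\Lambda^2\bar\varepsilon^2}\tau\Big)\le\bar\varepsilon^2 .$$

The same computation with $B_1$ bounds $\mathbb E\|\zeta_t\|^2$. Finally, sum (8) over all stages. This gives the first claim, because $\mathbb E\|e^s\|^2$ is the average of $\mathbb E\|e_t\|^2$ over stage $s$. ∎

### A.4 Descent

Smoothness gives

$$f(x^{t+1})\le f(x^t)+\frac1{2L}\Big(\|g^t-z_t\nabla f(x^t)\|^2-z_t\|\nabla f(x^t)\|^2\Big).$$

This also holds when $z_t=0$, since then $g^t=0$. The variable $z_t$ is independent of $x^t$ and has mean $\bar z\ge1-1/e$.

Put $X^2=\frac1I\sum_t\mathbb E\|\nabla f(x^t)\|^2$. Sum over $t$ and use $L\Delta/I\le\bar\varepsilon^2$. Then (3), (7), Lemma 1 and Minkowski's inequality yield

$$\sqrt{\bar z}\,X\le\eta_k\sqrt{\bar z(\sigma^2+X^2)}+(2\sqrt2+1)\bar\varepsilon .$$

Therefore

$$X-\eta_k\sqrt{\sigma^2+X^2}\le5\bar\varepsilon. \tag{9}$$

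The left side vanishes at $X=\varepsilon_k$ and has slope at least $1-\eta_1\ge1/\rho$. Hence $X\le\varepsilon_k+5\rho\bar\varepsilon$.

### A.5 Counting rounds

Since $k\ge2$, we have $V_k\ge1/\tau$. The number of reading rounds is thus

$$R=IB_1+\Lambda B_2\lesssim H^3V_k+DHV_j+D(1+H_j)^2/\tau .$$

The three terms in the definition of $\tau$ control these three terms in order. So $R\le n\tau$ when $C_1$ is large.

The probability that some index is read more than $J$ times is at most $n(e\rho\tau/J)^J\le n^{-2}$. Otherwise the real and ideal runs coincide. Since $\|\nabla f(x^0)\|^2\le2D\varepsilon^2$, the exceptional event adds at most $\bar\varepsilon^2$ to the risk. Thus

$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le\varepsilon_k+6\rho\bar\varepsilon\le\varepsilon .$$

The total number of rounds is at most $Jm+J\Lambda\ell+I+R\lesssim Jn\tau$. This proves the first assertion.

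For the second, we use waiting times, as Wang and Ji (2024) do. Take $m=\lceil n\log n\rceil$. Let $na_{ih}$ be the time of the first appearance of $i$ in block $h$, truncated at $m$. Then

$$\pi_i\mathbb Ea_{ih}=1-(1-p_i)^m\in[1-1/n,1],\qquad \mathbb Ea_{ih}^2\le2 .$$

Run a single stage with $w=0$ and $B_1=\lceil2\rho G^2/\bar\varepsilon^2\rceil$, and omit calibration. Then (9) holds with $1/n$ in place of $\eta_k$. As $\sigma\le\varepsilon\sqrt n$, it gives $X\le\varepsilon/2$. Now $R\lesssim DH\le n$, so some $J\lesssim\log n$ keeps the probability of running out of records below $n^{-2}$. The total is $\lesssim n\log^2n$ rounds. ∎

## B Proof of Theorem 3

### B.1 A hidden type

**Lemma 2.** For every $j\ge2$ there is a random pair $(\xi,\pi)\in\{\pm1\}\times[1,\rho]$ with $\mathbb E\xi=\eta_{j-1}$ and the following property. Let $T=\tau n$ with $2\rho\tau\le1$, and let $N\sim\mathrm{Bin}(T,\pi/n)$ given $(\xi,\pi)$. Then

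$$\sum_{h\ge1}h\,\big|\mathbb E[\xi\,\mathbf 1_{N=h}]\big|\le(2\rho\tau)^j .$$

**Proof.** Let $t_0<\dots<t_{j-1}$ be the points of $[1,\rho]$ at which $\mathsf T_{j-1}\big(\frac{\rho+1-2t_l}{\rho-1}\big)=(-1)^l$. Lagrange interpolation gives $P(0)=\sum_l\lambda_lP(t_l)$ for all polynomials $P$ of degree below $j$, and $\lambda_l$ has sign $(-1)^l$. Applying this to the Chebyshev polynomial shows that $\sum_l|\lambda_l|=1/\eta_{j-1}$.

Give the pair $((-1)^l,t_l)$ probability $\eta_{j-1}|\lambda_l|$. Then $\mathbb E\xi=\eta_{j-1}$, and $\mathbb E[\xi\pi^l]=0$ for $1\le l<j$. Next,

$$\mathbb P(N=h\mid\pi)=\sum_{l\ge h}(-1)^{l-h}\binom lh\binom Tl\Big(\frac\pi n\Big)^l .$$

Using $\sum_hh\binom lh=l2^{l-1}$, the sum in the lemma is at most $\frac12\sum_{l\ge j}(2\rho\tau)^l/(l-1)!\le(2\rho\tau)^j$. ∎

### B.2 The instance

Write $\eta=\eta_{k-1}$. Draw the pairs $(\xi_i,\pi_i)$ independently from Lemma 2 with $j=k$, and draw an independent uniform sign $s$. Set

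$$f_i(x)=\tfrac L2x^2+sU\xi_ix,\qquad U=(1+\beta/2)\,\varepsilon/\eta .$$

By Chebyshev's inequality, the average $\bar\xi$ is within $n^{-1/3}$ of $\eta$ with probability at least $1-n^{-1/3}$. Call this event $E$.

Since $\varepsilon_{k-1}=\sigma\eta/\sqrt{1-\eta^2}$ and $\frac{1+\eta}{1-\eta}\le\rho$,

$$U\sqrt{1-\eta^2}\le\tfrac{1+\beta/2}{1+\beta}\,\sigma,\qquad U(1+\eta)\le\tfrac{1+\beta/2}{1+\beta}\,\sqrt\rho\,\sigma .$$

So Assumption 2 holds on $E$ for large $n$. On $E$ we also have $\varepsilon':=(1+\beta/3)\varepsilon\le U\bar\xi\le2\varepsilon$. The initial gap is thus at most $2\varepsilon^2/L\le\Delta$.

Consider a run of $T=\tau n$ rounds. Its transcript is a function of the algorithm's coins and the following data for each index: its sampling times, and the value $s\xi_i$ if it is ever sampled. Given $s$, these data are independent across indices. Given the number of appearances, the times carry no further information.

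By Lemma 2, the laws of the data under $s=\pm1$ are within total variation $n(2\rho\tau)^k$. This is at most $\beta/4$ if $\tau\le\frac\beta{8\rho}n^{-1/k}$.

Let $\phi_s(x)=\min\{(sLx+\varepsilon')_+,2\varepsilon'\}^2$. Then $f'(x)^2\ge\phi_s(x)$ on $E$, and $\phi_++\phi_-\ge2\varepsilon'^2$ everywhere. Consequently,

$$\mathbb E[f'(\hat x)^2\mathbf 1_E]\ge\varepsilon'^2\big(1-\beta/4-4n^{-1/3}\big)>\varepsilon^2 .$$

The algorithm therefore fails on some admissible instance. ∎

## C Proof of Theorem 4

We use a chain in the style of Carmon et al. (2020), with smooth gates in the style of Arjevani et al. (2023). The way directions are hidden is new. Each link carries a noisy copy of the type $\xi_i$ from Lemma 2.

### C.1 The chain

Fix two smooth functions:

- $\Psi:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$.
- $\varphi$ is odd, $\varphi(t)=t$ on $[-1,1]$, $0\le\varphi'\le1$, $|\varphi|\le2$, and $\varphi''$ is bounded.

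Let $q=\lceil2048\log n\rceil$, and let $\psi:\mathbb R^q\to\mathbb R^q$ apply $t\mapsto\varphi(\sqrt q\,t)/\sqrt q$ to each coordinate. Take $x=(x_1,\dots,x_M)\in(\mathbb R^q)^M$ and hidden vectors $s_a\in\{\pm q^{-1/2}\}^q$. Define

$$y_0=1,\qquad y_a=\langle s_a,\psi(x_a)\rangle,\qquad F(x)=\frac{\|x\|^2}2-\sum_{a=1}^M\Psi(y_{a-1})(2+y_a).$$

We have $|y_a|\le2$, $\|\nabla y_a\|\le1$ and $\|\nabla^2y_a\|\le\sup|\varphi''|$. So $F(0)-\inf F\le4M$. The Hessian of $F$ is block tridiagonal with bounded blocks, so its norm is bounded by a universal constant.

**Lemma 3.** If $y_M<\frac12$, then $\|\nabla F(x)\|\ge\frac14$.

**Proof.** Let $a$ be the first index with $y_a<\frac12$. Then $\nabla_aF=x_a-\kappa\nabla y_a$. Here $\kappa=1+\Psi'(y_a)(2+y_{a+1})\ge1$ if $a<M$, and $\kappa=1$ if $a=M$.

Put $t_l=q\,s_{al}x_{al}$ and $d_l=t_l-\kappa\varphi'(t_l)$. Then $y_a=\frac1q\sum_l\varphi(t_l)$ and $\|\nabla_aF\|^2=\frac1q\sum_ld_l^2$. We have $1-\varphi(t_l)\le2|d_l|$ in each of three cases:

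- If $t_l\ge1$, the left side is nonpositive.
- If $|t_l|\le1$, then $|d_l|=\kappa-t_l\ge1-\varphi(t_l)$.
- If $t_l\le-1$, then $|d_l|\ge|t_l|$ and $1-\varphi(t_l)\le2|t_l|$.

Averaging over $l$ gives $\frac12<1-y_a\le2\|\nabla_aF\|$. ∎

### C.2 The components

Let $\chi(y)=\Psi(2y)^2$. It vanishes for $y\le\frac18$, equals $1$ for $y\ge\frac14$, and satisfies $(\chi')^2\lesssim\chi$. Define the gates

$$m_a=\sum_{l\ge a}\chi(y_l),\qquad \Gamma_a=\Psi(y_{a-1})\big(1-\Psi(m_a)\big).$$

The support of $\Gamma_a$ lies in $\{y_{a-1}\ge\frac14,\ m_a\le\frac12\}$. These closed sets are disjoint, because $y_{a-1}\ge\frac14$ forces $m_{a'}\ge1$ for all $a'<a$. On the $a$-th set, $\|\nabla m_a\|^2\lesssim m_a\le\frac12$, and $\nabla^2m_a$ is block diagonal and bounded. So the first two derivatives of $\Gamma_a$ have universal bounds.

Write $\eta=\eta_{j-1}$, and let $\delta\in(0,\frac12]$ be chosen below. Draw the $s_a$ uniformly and the pairs $(\xi_i,\pi_i)$ from Lemma 2, all independently. Given these, draw independent vectors $z_{ia}$ from the $2q$ signed coordinate vectors of $\mathbb R^q$, with

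$$\mathbb P(z_{ia}=z)=\frac{1+\delta\xi_i\sqrt q\,\langle s_a,z\rangle}{2q}. \tag{10}$$

With $\nu=\sqrt q/(\delta\eta)$ we have $\mathbb E[\nu z_{ia}\mid s]=s_a$. Set

$$F_i(x)=F(x)-\sum_a\Gamma_a(x)\,\langle\nu z_{ia}-s_a,\psi(x_a)\rangle,\qquad \bar F=\frac1n\sum_iF_i .$$

At most one gate is active at any point. Hence $\|\nabla F_i-\nabla\bar F\|\le C_2\nu$ for a universal $C_2\ge1$.

Choose $\delta$ so that $\nu=\sqrt H/(16C_2)$. Since $\eta^2H=H_{j-1}\tanh^2((j-1)\theta)$,

$$\delta^2\lesssim\frac{\log n}{H_{j-1}}. \tag{11}$$

In particular, $\delta\le\frac12$ when $C_0$ is large.

We have $\nu\le n^{1/4}$, and we will have $M\le n$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every coordinate of every vector $\frac1n\sum_i\nu z_{ia}-s_a$ is at most $n^{-1/5}$ in absolute value. Call this event $E$.

On $E$, the function $\bar F-F$ and its first two derivatives are uniformly $o(1)$. Thus $\bar F$ is $L_0$-smooth for a universal $L_0$ and has initial gap at most $5M$. It also satisfies $\|\nabla\bar F\|\ge\frac18$ whenever $y_M<\frac12$.

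Finally, rescale:

$$f_i(x)=\frac{256\varepsilon^2L_0}L\,F_i\Big(\frac{Lx}{16\varepsilon L_0}\Big),\qquad M=\Big\lfloor\frac D{1280L_0}\Big\rfloor .$$

On $E$, Assumptions 1 and 2 hold, and $\|\nabla f\|\ge2\varepsilon$ whenever $y_M<\frac12$. From here on we use the unscaled variables.

### C.3 Reduction to a game

Let $F_i^A$ be $F_i$ with $s_a$ replaced by $0$ for all $a\ge A$, keeping the $z_{ia}$ unchanged. It has two properties.

First, $\nabla F_i(x)=\nabla F_i^A(x)$ if $y_a(x)\le\frac18$ for all $a\ge A$. Indeed, the terms with $a>A$ vanish near $x$, and $\chi(y_a)$ vanishes with its gradient at $x$ for $a\ge A$. Near $x$ we have $\Gamma_A=\Psi(y_{A-1})$, so $s_A$ cancels between the two terms with $a=A$.

Second, $\nabla F_i^A(x)$ depends only on $x$, on $s_1,\dots,s_{A-1}$ and on at most one vector $z_{ia}$. Its index $a\le A$ is determined by $x$ and $s_1,\dots,s_{A-1}$.

Fix an algorithm with $T=\tau n$ rounds, where

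$$\tau\le c_0\min\Big\{(DH_{j-1}/n)^{1/j},\;H_{j-1}\sqrt{D/(n\log n)}\Big\}$$

and $c_0$ is small in terms of $K$. Then $2\rho\tau\le1$ and $T+1\le n$. Treat the output as query number $T+1$.

Run the algorithm in the following game. Start with $A=1$. On a query $x$, first increase $A$ by one if $y_A(x)>\frac18$. Then answer with the gradients of $F_i^A$. The game stops and is *won* if $A$ reaches $M+1$.

For fixed $x$ and uniform $s_a$, Hoeffding's inequality gives

$$\mathbb P\big(y_a(x)>\tfrac18\big)\le e^{-q/512}\le n^{-4}. \tag{12}$$

Before each query, the vectors $s_a$ with $a>A$ are uniform and independent of the history. So with probability at least $1-n^{-2}$, no query has $y_a>\frac18$ for such an index $a$. In that case the game coincides with the real run until it stops. If moreover the game is not won, then $y_M(\hat x)\le\frac18$.

### C.4 The game is unlikely to be won

Let $\mathbb P$ be the joint law of $s$, the algorithm's coins, the sets $S_1,\dots,S_T$ and the vectors $z_{ia}$ used in the answers. Let $\mathbb Q$ be the same law when the $z_{ia}$ are instead uniform and independent of everything else.

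Under $\mathbb Q$, fix $M$ distinct times and force $A$ to increase exactly at those times. The query at the $a$-th time then depends on $s$ only through $s_1,\dots,s_{a-1}$. By (12), all $M$ tests succeed with probability at most $n^{-4M}$. A union bound over the times gives

$$\mathbb Q(\text{win})\le n^{-3M}. \tag{13}$$

We now bound $\mathrm{KL}(\mathbb P\|\mathbb Q)$. Condition on $s$, the coins and all the sets, which have the same joint law under both measures. Let $N_i$ be the number of appearances of $i$. The types $\xi_i$ are then independent, with means $\mu(N_i)$, where $\mu(N)=\mathbb E[\xi\mid N]$.

Reveal the vectors $z_{ia}$ in order of first use. The next pair $(i,a)$ is determined by what has been revealed, so the posterior of the types remains a product. By (10), revealing $z_{ia}$ changes the posterior mean $\hat\xi$ of $\xi_i$ to $(\hat\xi\pm\delta)/(1\pm\delta\hat\xi)$. This has absolute value at most $|\hat\xi|+\delta$.

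At most $N_i$ vectors of index $i$ are revealed. Before each of them, therefore,

$$|\hat\xi|\le|\mu(N_i)|+\delta(N_i-1).$$

The conditional law of the next vector is (10) with $\hat\xi$ in place of $\xi_i$. Its KL divergence from the uniform law is at most its $\chi^2$-divergence, which is $\delta^2\hat\xi^2$. By the chain rule and $\mu^2\le|\mu|$,

$$\begin{aligned}\mathrm{KL}(\mathbb P\|\mathbb Q)&\le2n\delta^2\,\mathbb E\big[N|\mu(N)|\big]+2n\delta^4\,\mathbb E\big[N(N-1)^2\big]\\&\le2n\delta^2(2\rho\tau)^j+4n\delta^4(\rho\tau)^2 .\end{aligned}$$

The last step uses Lemma 2 and $N(N-1)^2=(N)_3+(N)_2$.

By (11), the bound on $\tau$ and $M\gtrsim D$, this divergence is at most $M\log n$ when $c_0$ is small. Data processing and (13) give

$$\mathbb P(\text{win})\cdot3M\log n\le M\log n+\log2 .$$

So $\mathbb P(\text{win})\le\frac13+o(1)$. With probability at least $\frac12$, the event $E$ holds and $\|\nabla f(\hat x)\|\ge2\varepsilon$. Hence $\mathbb E[\|\nabla f(\hat x)\|^2\mathbf 1_E]\ge2\varepsilon^2$, and the algorithm fails on some admissible instance. ∎

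## D Proof of Theorem 1

**(i)** Theorem 2 with $j=1$ has $\tau=\Theta(n^{-1/k})$, so $\log n/\log(2/\tau)=O(1)$. Theorem 3 gives the lower bound.

**(ii)** Theorem 2 implies $T^*\lesssim n\tau\log^2n$ whether or not $\tau\le1$. With $j=1$, this is the stated upper bound. Since $\eta_{k-1}\gtrsim H^{-1/2}$, Theorem 3 gives $T^*\gtrsim n^{1-1/k}$. If $D\ge C_0$, Theorem 4 with $j=2$ gives $T^*\gtrsim\sqrt{nD}$. If $D<C_0$, then $\sqrt{nD}\lesssim n^{1-1/k}$.

**(iii)** In this part constants may also depend on $\rho$. Write

$$A_j=H_j\sqrt{D/n},\qquad B_j=(DH/n)^{1/j},\qquad \Phi_0=\min_{j\le k}(A_j+B_j).$$

Since $\varepsilon$ has order $k$, we have $H^{1/k}\le e^{2\theta}$, and $H_j\gtrsim1$ for $j\le k$. For the minimizing $j$, Theorem 2 thus has $\tau\lesssim k\Phi\lesssim\Phi\log n$. This proves the upper bound.

For the lower bound, apply Theorem 3 with $k'=\min\{k,\lfloor\log n/(4\theta)\rfloor\}$. If $k'<k$, then $n^{-1/k'}\gtrsim1$. In either case $T^*\gtrsim n^{1-1/k}$.

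If $D<C_0$, then $B_k\lesssim n^{-1/k}$ because $H^{1/k}\le e^{2\theta}$. If $H>\sqrt n$, the same holds because $B_k\le1$ and $n^{-1/k}\ge e^{-4\theta}$. As $A_k\lesssim B_k$, both cases give $\Phi\lesssim n^{-1/k}$, and we are done.

Otherwise, let $j\ge2$ be the smallest index with $A_j\le C_0B_j\log n$. Every $j\ge2$ with $H_j\le C_0\log n$ has this property, since $B_j\ge\sqrt{D/n}$. Hence $j\le k$ and $H_{j-1}\ge C_0\log n$.

By the choice of $j$, we have $\Phi_0\lesssim B_j\log n$. We also have $\Phi_0\le A_{j-1}+B_{j-1}\lesssim A_{j-1}$. For $j>2$ this follows from minimality, and for $j=2$ from $DH/n\le H\sqrt{D/n}$. Since $H_{j-1}\ge He^{-2j\theta}$, Theorem 4 gives

$$T^*\gtrsim n\min\big\{B_j,\;A_{j-1}/\sqrt{\log n}\big\}\gtrsim n\Phi_0/\log n .$$

Finally, suppose $DH^4\le n$. For $j\ge3$ we have $B_j\ge B_3\ge H\sqrt{D/n}$. For $j\le2$, the sum $A_j+B_j$ is of order $H\sqrt{D/n}$. Thus $n\Phi_0$ is of order $H\sqrt{nD}=\sigma^2\sqrt{nL\Delta}/\varepsilon^3$. ∎
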